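\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{^{\rm T}}
\newcommand{\norm}[2]{\lVert{#1}\rVert_{#2}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\iprod}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proof}{\par\noindent{\bf Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\Box$\par\medskip}

\title{Sparsest solutions of Kronecker product systems\\ beyond the spark bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

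\begin{document}

\maketitle

\begin{abstract}
For a Kronecker product of $N$ matrices with normalized columns, the usual criteria certify a solution as the sparsest one only if it is sparse enough for the worst factor. We show that the bounds given by the mutual incoherences $\mu_j>0$ of the factors can be multiplied instead. Suppose that every slice of the tensor $x$ has at most $\prod_j k_j$ nonzero entries, where the product runs over the directions of the slice and $1\le k_j\le c/\mu_j$. Then $x$ is the unique sparsest solution among all vectors, and $\ell_1$-minimization finds it. One can take $c$ to depend on $N$ alone, or to be of order $N^{-5}/\ln(e/\min_j\mu_j)$. For fixed $N$ this is optimal up to the constant. The corresponding statements for the spark and the restricted isometry property are false. For Kronecker products of solutions with arbitrarily many factors, we determine the best criterion in terms of the spark and the number of columns up to a factor $2e$.
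\end{abstract}

\section{Introduction}
We consider underdetermined linear systems $Ax=b$ whose matrix is a Kronecker product
\begin{equation}\label{kp}
A=A_1\otimes\cdots\otimes A_N,\qquad A_j\in\R^{m_j,n_j},
\end{equation}
of matrices with columns of Euclidean norm one. The sparsest solution is defined by
\begin{equation}\label{l0}
\min\ \norm{x}{0}\quad\text{subject to}\quad Ax=b,
\end{equation}
where $\norm{x}{0}$ counts the nonzero entries. For general matrices this problem is NP-hard \cite{Nat95}. One therefore solves
\begin{equation}\label{l1}
\min\ \norm{x}{1}\quad\text{subject to}\quad Ax=b
\end{equation}
and needs a criterion which certifies that the result solves (\ref{l0}). The classical criteria use the \emph{spark}, the \emph{mutual incoherence} or the \emph{restricted isometry property} \cite{Can08,DonE03,DonH01,GriN03}.

Jokar and Mehrmann \cite{JokM09} showed that in each of these three respects the product (\ref{kp}) is no better than its worst factor, see also \cite{DuaB12}. If all factors have mutual incoherence $\mu$, then the incoherence criterion admits only about $1/(2\mu)$ nonzero entries, however large $N$ is. The vectors responsible for this are very special, since they are supported on one fiber of the tensor.

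Much larger supports can be recovered if they have structure. Caiafa and Cichocki \cite{CaiC13} treat Cartesian products by a greedy method under an incoherence condition. Restricted isometry estimates for hierarchical supports are given in \cite{HeJ24,RotFKEW18}, and matrices with few entries in each row and column are recovered from random factors in \cite{DasSBN15}. These results recover $x$, or identify it within a structured class. They do not exclude a sparser solution with an unstructured support. Known arguments that exclude such solutions beyond the spark bound assume generic values of the nonzero entries \cite{CanR06,Tro10}. This leaves out even the most basic case: if $x_j$ is the sparsest solution of $A_jx_j=b_j$, is $x_1\otimes\cdots\otimes x_N$ the sparsest solution for the right-hand side $b_1\otimes\cdots\otimes b_N$?

We show that the three classical properties behave very differently here. Our main result, Theorem~\ref{Thm:Main}, concerns the mutual incoherence. For factors with mutual incoherence at most $\mu\in(0,1]$ it reads as follows. If every $d$-dimensional slice of $x$ has at most $k^d$ nonzero entries, $d=1,\dots,N$, and
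\[
1\le k\le \frac{2}{5N\Lambda\mu},\qquad \Lambda=\min\{2^{N+1},\,20N^4\ln(e/\mu)\},
\]
then $x$ is the unique solution of both (\ref{l0}) and (\ref{l1}) with $b=Ax$. For fixed $N$ this raises the certified number of nonzero entries from order $\mu^{-1}$ to order $\mu^{-N}$. Nothing is assumed about their values, and the result is stable under small errors in $b$.

The assertion about (\ref{l1}) follows from the standard cumulative incoherence argument \cite{Tro04}. The new part is the assertion about (\ref{l0}). The difficulty is that a competing solution may use almost dependent columns with arbitrarily large coefficients. We show in Theorem~\ref{Thm:Dist} that a column of $A$ has distance at least $1/4$ from the span of any set of other columns that is small in a weighted sense, however ill-conditioned that set is.

Section~\ref{sec:spark} treats the other two properties. A restricted isometry property of order proportional to the number of rows does not ensure that a product of sparsest solutions is sparsest, even for $N=2$. For the spark, the condition
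\[
1\le \norm{x_j}{0}<\frac{n_j}{n_j-\spark(A_j)+2}
\]
ensures this for every $N$, and its right-hand side cannot be increased by more than a factor $2e$. The sharpness comes from Kronecker powers of Vandermonde matrices, which have unexpectedly sparse solutions.

\section{Notation and preliminaries}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$ and denote by $\supp x$ the set of indices of the nonzero entries of $x$. Distances are Euclidean. For numbers $c_1,\dots,c_N$ and $F\subseteq[N]$ we use the abbreviation
\[
c_F:=\prod_{j\in F}c_j,\qquad c_\emptyset:=1.
\]

\begin{definition}\cite{Can08,DonE03,DonH01}
Let $B$ have normalized columns $b_1,\dots,b_n$. Its \emph{mutual incoherence} is $\M(B):=\max_{i\neq l}\abs{\iprod{b_i}{b_l}}$. If the columns are linearly dependent, then $\spark(B)$ is the least size of a dependent set of columns. The \emph{restricted isometry constant} $\delta_k(B)$ is the maximum of $\abs{\norm{Bx}{2}^2-1}$ over all unit vectors $x$ with $\norm{x}{0}\le k$.
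\end{definition}

A vector $x$ with $\norm{x}{0}<\spark(B)/2$ is the unique sparsest solution of $By=Bx$, and $\spark(B)\ge 1+1/\M(B)$, see \cite{DonE03,GriN03}. For Kronecker products these criteria are limited by the following result.

\begin{lemma}\cite{JokM09}
If all $A_j$ have normalized, linearly dependent columns, then the matrix (\ref{kp}) satisfies $\spark(A)=\min_j\spark(A_j)$ and $\M(A)=\max_j\M(A_j)$.
\end{lemma}

Throughout, $n_j\ge2$, and $a_{j,1},\dots,a_{j,n_j}$ are the columns of $A_j$. The columns of $A$ are
\[
a_\alpha=a_{1,\alpha_1}\otimes\cdots\otimes a_{N,\alpha_N},\qquad \alpha\in\Omega:=[n_1]\times\cdots\times[n_N].
\]
For $\alpha,\beta\in\Omega$ we put $D(\alpha,\beta):=\{j:\alpha_j\neq\beta_j\}$.

\begin{definition}
The \emph{slice} through $\alpha\in\Omega$ with \emph{free directions} $F\subseteq[N]$ is
\[
C(\alpha,F):=\{\beta\in\Omega: D(\alpha,\beta)\subseteq F\}.
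\]
The directions outside $F$ are called \emph{fixed}. A slice with one free direction is a \emph{fiber}. Given $k_1,\dots,k_N\ge1$, a vector $x\in\R^\Omega$ is \emph{$(k_1,\dots,k_N)$-slice-sparse} if
\[
\abs{\supp x\cap C(\alpha,F)}\le k_F\qquad\text{for all }\alpha\in\Omega,\ F\subseteq[N].
\]
\end{definition}

\begin{example}\label{Ex:Slice}
Every vector supported in $K_1\times\cdots\times K_N$ with $\abs{K_j}\le k_j$ is slice-sparse. More generally, so is every hierarchically sparse vector, i.e., one on whose support $\alpha_j$ takes at most $k_j$ values once $\alpha_1,\dots,\alpha_{j-1}$ are given. For $N=2$ the definition allows any array with at most $k_1k_2$ nonzero entries, of which at most $k_j$ lie on each fiber in direction $j$.
\end{example}

We will use Janson's inequality in the following form.

\begin{lemma}\label{Lem:Janson}\cite[Theorem 2.14]{JanLR00}
Let $\Gamma$ be a random subset of a finite set, with elements included independently with positive probabilities. Let $B_1,\dots,B_s$, $s\ge1$, be nonempty subsets, and put
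\[
\lambda=\sum_i\Pr[B_i\subseteq\Gamma],\qquad
\bar\Delta=\sum_{(i,l):\,B_i\cap B_l\neq\emptyset}\Pr[B_i\cup B_l\subseteq\Gamma],
\]
where the pairs are ordered and $i=l$ is allowed. Then the probability that $\Gamma$ contains no $B_i$ is at most $\exp(-\lambda^2/(2\bar\Delta))$.
\end{lemma}

\section{Mutual incoherence and sparsest solutions}\label{sec:inc}
In this section the $A_j$ have normalized columns, and we fix numbers $\mu_j\in(0,1]$ with $\M(A_j)\le\mu_j$. Thus $\abs{\iprod{a_\alpha}{a_\beta}}\le\mu_{D(\alpha,\beta)}$. We set
\begin{equation}\label{Eq:Lambda}
L:=\ln\frac{e}{\min_j\mu_j},\qquad \Lambda:=\min\{2^{N+1},\,20N^4L\}.
\end{equation}

To separate one column from the span of a set of other columns, we enlarge that set to a union of slices. Interactions along the free directions of a slice can then be eliminated exactly. The following quantity measures the interactions that remain.

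\begin{definition}\label{Def:Load}
Let $C_1,\dots,C_s$ be a list of slices with union $U$. For $\alpha\in U$ let $F(\alpha)$ be the set of free directions of the first slice in the list that contains $\alpha$. The \emph{load} of the list is
\begin{equation}\label{Eq:Load}
\eta:=\max_{\beta\in\Omega}\ \sum_{\substack{\alpha\in U\setminus\{\beta\}\\ D(\alpha,\beta)\cap F(\alpha)=\emptyset}}\mu_{D(\alpha,\beta)}.
\end{equation}
\end{definition}

\begin{lemma}\label{Lem:Elim}
Consider a list of slices with union $U$ and load $\eta$, where $\eta+\max_j\mu_j\le3/4$. Then for every $\omega\in\Omega\setminus U$,
\[
\dist\big(a_\omega,\spann\{a_\alpha:\alpha\in U\}\big)\ge\tfrac14 .
\]
\end{lemma}
\proof
For $J\subseteq[N]$ let $G^J$ be the Kronecker product whose $j$-th factor is $A_j\T A_j$ for $j\in J$ and the identity otherwise. Since the columns are normalized,
\begin{equation}\label{Eq:Entries}
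(G^J)_{\alpha\beta}=\begin{cases}\iprod{a_\alpha}{a_\beta}&\text{if }D(\alpha,\beta)\subseteq J,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Moreover $G^JG^{J'}=G^{J\cup J'}$ for disjoint $J,J'$, and $G^{[N]}=A\T A$.

Put $J(\alpha)=[N]\setminus F(\alpha)$ for $\alpha\in U$, and $J(\omega)=[N]$. Define a square matrix $B$ by
\[
B_{\alpha\beta}=(G^{J(\alpha)})_{\alpha\beta},\qquad \alpha,\beta\in U\cup\{\omega\}.
\]
Its diagonal entries are $1$. In each column the moduli of the other entries sum to at most $3/4$, since the rows in $U$ contribute at most $\eta$ and the row $\omega$ at most $\max_j\mu_j$. Hence every principal submatrix of $B$ is invertible, and the inverse of $B$ has $\ell_1$ operator norm at most $4$. Extending $B^{-1}e_\omega$ by zeros, we obtain $\psi\in\R^\Omega$ with
\begin{equation}\label{Eq:Psi}
\norm{\psi}{1}\le4,\qquad (A\T A\psi)_\omega=1,\qquad (G^{J(\alpha)}\psi)_\alpha=0\quad(\alpha\in U).
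\end{equation}

Let $J_l$ be the set of fixed directions of $C_l$. We prove by induction on $l$ that
\begin{equation}\label{Eq:Claim}
G^J\psi\ \text{ vanishes on } C_l\ \text{ for every } J\supseteq J_l .
\end{equation}
Put $z=G^{J_l}\psi$. For every $\alpha\in C_l$ we have
\begin{equation}\label{Eq:Hom}
\big(G^{J(\alpha)\setminus J_l}z\big)_\alpha=\big(G^{J(\alpha)\cup J_l}\psi\big)_\alpha=0 .
\end{equation}
Indeed, if $C_l$ is the first slice containing $\alpha$, this is (\ref{Eq:Psi}). Otherwise it is the induction hypothesis for the first slice containing $\alpha$.

By (\ref{Eq:Entries}), only entries $z_\beta$ with $\beta\in C_l$ occur on the left of (\ref{Eq:Hom}). For these $\beta$ the set $D(\alpha,\beta)$ is disjoint from $J_l$, so the coefficient of $z_\beta$ is $B_{\alpha\beta}$. Thus the principal submatrix of $B$ on $C_l$ annihilates the restriction of $z$ to $C_l$, and so $z$ vanishes on $C_l$. For $J\supseteq J_l$, the entries of $G^J\psi=G^{J\setminus J_l}z$ on $C_l$ involve only entries of $z$ on $C_l$. This proves (\ref{Eq:Claim}).

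Taking $J=[N]$, we see that $w=A\psi$ is orthogonal to $a_\alpha$ for all $\alpha\in U$. Since $\iprod{w}{a_\omega}=1$ and $\norm{w}{2}\le\norm{\psi}{1}\le4$, the assertion follows.
\eproof

The induction above is in the spirit of Buchberger's criterion for Gr\"obner bases. Completing a set by the fibers on which it is dense is also a tool in the theory of product codes \cite{KalP25}.

We next give two constructions of lists with small load. The first one is elementary and is the better one for small $N$.

\begin{lemma}\label{Lem:Cover1}
Let $p_j=2^{N+1}\mu_j$, let $\omega\in\Omega$, and let $T\subseteq\Omega\setminus\{\omega\}$ satisfy $\sum_{\alpha\in T}p_{D(\alpha,\omega)}<1$. Then there is a list of slices with load at most $1/2$ whose union contains $T$ but not $\omega$.
\end{lemma}
\proof
Give a slice with fixed directions $J$ the weight $p_J$. Call it admissible if its value in each fixed direction $j$ differs from $\omega_j$. Every $\alpha\in T$ lies in an admissible slice with fixed directions $D(\alpha,\omega)$. Choose a cover of $T$ by admissible slices of least total weight, and list it in any order. The total weight is less than $1$, so $\Omega$ is not in the list. Hence $\omega$ is not covered.

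For any slice $C$, the members of the list that are contained in $C$ have total weight at most the weight of $C$. Indeed, if there is such a member, then $C$ is admissible and could replace all of them.

Fix $\beta$, let $\alpha$ occur in the sum (\ref{Eq:Load}), and let $C_\alpha$ be the first slice containing it. Since $\alpha$ agrees with $\beta$ in the free directions of $C_\alpha$, different $\alpha$ give different $C_\alpha$. The fixed directions of $C_\alpha$ split into the nonempty set $D=D(\alpha,\beta)$ and a set $E$ on which $\alpha$ and $\beta$ agree. So $C_\alpha$ has weight $p_Dp_E$ and lies in the slice through $\beta$ with fixed directions $E$, which has weight $p_E$. For each $E$ the corresponding numbers $p_D$ therefore sum to at most $1$. There are $2^N$ sets $E$, and $\mu_D\le2^{-N-1}p_D$.
\eproof

The second construction replaces the exponential dependence on $N$ by a polynomial one. Here $U$ is the zero set of a polynomial on an auxiliary generic grid. The use of Janson's inequality for well spread sets in Step~3 follows the robust sunflower argument of Rossman \cite{Ros14}, see also \cite{AlwLWZ21}.

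\begin{lemma}\label{Lem:Cover2}
Suppose that $p_j=20N^4L\mu_j\le1$ for all $j$. Let $\omega\in\Omega$, and let $T\subseteq\Omega\setminus\{\omega\}$ satisfy $\sum_{\alpha\in T}p_{D(\alpha,\omega)}<1$. Then there is a list of slices with load at most $e^{1/2}-1$ whose union contains $T$ but not $\omega$.
\end{lemma}
\proof
Put $r_j=\lceil1/p_j\rceil$, $R_j=Nr_j$ and $q_j=1/(2N\mu_j)$. Since $r_j\le2/p_j$, we have
\begin{equation}\label{Eq:Par}
R_j\le\frac1{\mu_j}\le e^L,\qquad \frac{R_j}{q_j}\le\frac1{5N^2L}.
\end{equation}
Choose real numbers $t_{j,i}$, $j\in[N]$, $i\in[n_j]$, that are algebraically independent over $\mathbb Q$, and write $t_\alpha=(t_{1,\alpha_1},\dots,t_{N,\alpha_N})$.

\smallskip\noindent\emph{Step 1: the list.}
Let $\mathbb K$ be the field generated by the $t_{j,i}$ with $i\neq\omega_j$. We look for $P\in\mathbb K[X_1,\dots,X_N]$ of degree less than $r_j$ in $X_j$. For each $\alpha\in T$ we require that $P$ becomes the zero polynomial under the substitution $X_j=t_{j,\alpha_j}$, $j\in D(\alpha,\omega)$. This is a homogeneous linear system over $\mathbb K$ in $r_{[N]}$ unknowns. The number of equations is
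\[
\sum_{\alpha\in T}\frac{r_{[N]}}{r_{D(\alpha,\omega)}}\le r_{[N]}\sum_{\alpha\in T}p_{D(\alpha,\omega)}<r_{[N]},
\]
so there is a solution $P\neq0$. The coordinates of $t_\omega$ are algebraically independent over $\mathbb K$, and hence $P(t_\omega)\neq0$. Thus $U=\{\alpha:P(t_\alpha)=0\}$ contains $T$ but not $\omega$.

For $\alpha\in\Omega$ and $F\subseteq[N]$ let $P_{\alpha,F}$ be the polynomial obtained by substituting $X_j=t_{j,\alpha_j}$ for all $j\notin F$. It depends only on the slice $C(\alpha,F)$. If it is zero, then so is $P_{\alpha,F'}$ for every $F'\subseteq F$. Order the subsets of $[N]$ lexicographically: $F\succ F'$ if the least element of their symmetric difference lies in $F$. We list all slices $C(\alpha,F)$ with $P_{\alpha,F}=0$, in decreasing order of $F$. Their union is $U$, and $F(\alpha)$ is the $\succ$-largest set $F$ with $P_{\alpha,F}=0$.

For a slice $C=C(\beta,J)$ put
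\[
Z_C:=\{\alpha\in C\cap U: F(\alpha)\cap J=\emptyset\}.
\]
We will show that
\begin{equation}\label{Eq:Count}
\abs{Z_C}\le q_J .
\end{equation}
This proves the lemma. Indeed, sorting the terms of (\ref{Eq:Load}) by $J=D(\alpha,\beta)$ then gives
\[
\eta\le\sum_{J\neq\emptyset}q_J\mu_J=\Big(1+\frac1{2N}\Big)^N-1\le e^{1/2}-1 .
\]

\smallskip\noindent\emph{Step 2: $Z_C$ lies on a hypersurface.}
Let $C=C(\beta,J)$ with $J\neq\emptyset$. We claim that some nonzero real polynomial $Q$ in the variables $X_j$, $j\in J$, of degree less than $R_j$ in $X_j$, vanishes at $t_\alpha$ for all $\alpha\in Z_C$.

If $P_{\beta,J}\neq0$, we take $Q=P_{\beta,J}$. Otherwise let $F^*$ be the $\succ$-largest subset of $[N]\setminus J$ with $P_{\beta,J\cup F^*}=0$. For $l\notin J\cup F^*$ put
\[
F_l=\{j\in F^*:j<l\}\cup\{l\}.
\]
Then $F_l\succ F^*$, so $P_{\beta,J\cup F_l}\neq0$. Expand this polynomial in the variables indexed by $F_l$. Its coefficients are polynomials in the variables indexed by $J$, and we let $Q_l$ be a nonzero one. Set $Q=\prod_lQ_l$. Its degree in $X_j$ is at most $N(r_j-1)<R_j$.

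Let $\alpha\in Z_C$. Since $P_{\alpha,J\cup F^*}=0$, we have $F(\alpha)\succeq J\cup F^*\succ F^*$. The least element $l$ of the symmetric difference of $F(\alpha)$ and $F^*$ therefore lies in $F(\alpha)$. As $F(\alpha)\cap J=\emptyset$, it follows that $l\notin J\cup F^*$, and $F_l\subseteq F(\alpha)$. Hence $P_{\alpha,F_l}=0$. In particular its coefficient $Q_l(t_\alpha)$ is zero, which proves the claim.

\smallskip\noindent\emph{Step 3: proof of (\ref{Eq:Count}).}
Suppose that $C=C(\beta,J)$ violates (\ref{Eq:Count}), with $\abs{J}$ minimal. Then $J\neq\emptyset$. Write $Z=Z_C$. For $\alpha\in Z$ and $\emptyset\neq E\subseteq J$, the elements of $Z$ that agree with $\alpha$ on $E$ belong to $Z_{C(\alpha,J\setminus E)}$. By minimality their number is at most
\begin{equation}\label{Eq:Spread}
q_{J\setminus E}<\abs{Z}/q_E .
\end{equation}

Choose colors $c_j(i)\in[R_j]$, for $j\in J$ and $i\in[n_j]$, uniformly and independently. Fix $\gamma\in\prod_{j\in J}[R_j]$. We apply Lemma~\ref{Lem:Janson} to $\Gamma=\{(j,i):c_j(i)=\gamma_j\}$ and the sets $\{(j,\alpha_j):j\in J\}$, $\alpha\in Z$. Here $\lambda=\abs{Z}/R_J$. Two of these sets that agree exactly on $E$ both lie in $\Gamma$ with probability $R_E/R_J^2$. By (\ref{Eq:Spread}) and (\ref{Eq:Par}),
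\[
\frac{\bar\Delta}{\lambda^2}\le\sum_{\emptyset\neq E\subseteq J}\frac{R_E}{q_E}\le e^{1/(5NL)}-1\le\frac{2}{5NL}.
\]
So the probability that no $\alpha\in Z$ has the color vector $(c_j(\alpha_j))_{j\in J}=\gamma$ is at most $e^{-5NL/4}$. There are at most $e^{NL}$ vectors $\gamma$. Hence for some coloring every $\gamma$ occurs.

Consider the matrix of values at the points $t_\alpha$, $\alpha\in Z$, of the monomials in $X_j$, $j\in J$, of degree less than $R_j$ in $X_j$. If each $t_{j,i}$ is replaced by $c_j(i)$, then these points fill the grid $\prod_{j\in J}[R_j]$, and the matrix has rank $R_J$. Thus one of its minors of order $R_J$ is a nonzero polynomial in the $t_{j,i}$ with integer coefficients. By algebraic independence this minor is nonzero for the original matrix as well. This contradicts the existence of $Q$.
\eproof

Combining these lemmas, we obtain the following separation theorem.

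\begin{theorem}\label{Thm:Dist}
Let $\Lambda$ be given by (\ref{Eq:Lambda}) and suppose that $p_j=\Lambda\mu_j\le1$ for all $j$. If $\omega\in\Omega$ and $T\subseteq\Omega\setminus\{\omega\}$ satisfy
\[
\sum_{\alpha\in T}p_{D(\alpha,\omega)}<1,
\]
then $\dist(a_\omega,\spann\{a_\alpha:\alpha\in T\})\ge1/4$.
\end{theorem}
\proof
If $\Lambda=2^{N+1}$, then $\max_j\mu_j\le1/4$, and Lemma~\ref{Lem:Cover1} gives a list with $\eta\le1/2$. If $\Lambda=20N^4L$, then $\max_j\mu_j\le1/20$, and Lemma~\ref{Lem:Cover2} gives a list with $\eta<0.65$. In both cases Lemma~\ref{Lem:Elim} applies.
\eproof

A Gershgorin argument would need a bound of this kind around every index in $T\cup\{\omega\}$. Theorem~\ref{Thm:Dist} needs it only around $\omega$. This is what allows us to treat competing solutions with arbitrary support.

\begin{theorem}\label{Thm:Main}
Let $A=A_1\otimes\cdots\otimes A_N$, where $A_j$ has normalized columns and $\M(A_j)\le\mu_j\in(0,1]$, and let $\Lambda$ be given by (\ref{Eq:Lambda}). Let $x\neq0$ be $(k_1,\dots,k_N)$-slice-sparse with
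\begin{equation}\label{Eq:Cond}
1\le k_j\le\frac{2}{5N\Lambda\mu_j},\qquad j=1,\dots,N .
\end{equation}
Then $x$ is the unique solution of (\ref{l0}) and of (\ref{l1}) with $b=Ax$. Moreover, if $y\in\R^\Omega$ satisfies
\[
\norm{y}{0}\le\norm{x}{0},\qquad \norm{Ay-b}{2}<\tfrac14\min_{\alpha\in\supp x}\abs{x_\alpha},
\]
then $\supp y=\supp x$ and $\norm{y-x}{2}\le\sqrt2\,\norm{Ay-b}{2}$.
\end{theorem}
\proof
Put $K=\supp x$ and $p_j=\Lambda\mu_j$, so that $\mu_j\le p_j\le1$. For every $\beta\in\Omega$, slice-sparsity gives
\begin{equation}\label{Eq:Half}
\sum_{\alpha\in K\setminus\{\beta\}}p_{D(\alpha,\beta)}\le\sum_{F\neq\emptyset}k_Fp_F=\prod_{j=1}^N(1+k_jp_j)-1\le e^{2/5}-1<\frac12 .
\end{equation}

We begin with the last assertion. Let $S=\supp y$ and suppose that $S\neq K$. Since $\abs{S}\le\abs{K}$, the set $K\setminus S$ is nonempty and $\abs{S\setminus K}\le\abs{K\setminus S}$. Summing (\ref{Eq:Half}) over $\beta\in S\setminus K$, we get
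\[
\sum_{\omega\in K\setminus S}\ \sum_{\beta\in S\setminus K}p_{D(\beta,\omega)}\le\frac12\abs{K\setminus S}.
\]
So the inner sum is at most $1/2$ for some $\omega\in K\setminus S$. Together with (\ref{Eq:Half}) for $\beta=\omega$, this shows that Theorem~\ref{Thm:Dist} applies to $T=(S\cup K)\setminus\{\omega\}$. The coefficient of $a_\omega$ in $A(x-y)$ is $x_\omega$. Hence $\norm{A(x-y)}{2}\ge\abs{x_\omega}/4$, contrary to the assumption.

Thus $S=K$. By (\ref{Eq:Half}) and Gershgorin's theorem, the eigenvalues of the Gram matrix of the columns in $K$ exceed $1/2$. This gives the bound for $\norm{y-x}{2}$. The case $Ay=b$ shows that $x$ is the unique solution of (\ref{l0}).

Finally, let $Az=0$ with $z\neq0$. From $A\T Az=0$ we have $\abs{z_\alpha}\le\sum_{\beta\neq\alpha}\mu_{D(\alpha,\beta)}\abs{z_\beta}$. Summing over $\alpha\in K$ and using (\ref{Eq:Half}) gives $\sum_{\alpha\in K}\abs{z_\alpha}<\norm{z}{1}/2$. Therefore
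\[
\norm{x+z}{1}\ge\norm{x}{1}+\norm{z}{1}-2\sum_{\alpha\in K}\abs{z_\alpha}>\norm{x}{1},
\]
and $x$ is the unique solution of (\ref{l1}).
\eproof

By Example~\ref{Ex:Slice} we have the following corollary.

\begin{corollary}\label{Cor:Product}
Let $A$, $\mu_j$ and $\Lambda$ be as in Theorem~\ref{Thm:Main}. If $A_jx_j=b_j$ and the numbers $k_j=\norm{x_j}{0}$ satisfy (\ref{Eq:Cond}), then $x_1\otimes\cdots\otimes x_N$ is the unique sparsest solution of $Ax=b_1\otimes\cdots\otimes b_N$.
\end{corollary}

\begin{example}\label{Ex:Sharp}
Let $A_j=[I_m\ H]$, where $m=4^s$ and $H=[h_1,\dots,h_m]$ is the orthogonal Walsh--Hadamard matrix. Then $\mu=\M(A_j)=m^{-1/2}$. The matrix $H$ maps the indicator vector of an $s$-dimensional subspace of $\mathbb F_2^{2s}$ to that of its orthogonal complement. Hence a vector with $1/\mu$ nonzero entries on one fiber need not be the unique sparsest solution. For fixed $N$, condition (\ref{Eq:Cond}) is therefore optimal up to a constant factor.

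Bounds on the fibers alone are not enough. For $N=2$, both sides of $\sum_ie_i\otimes e_i=\sum_ih_i\otimes h_i$ use $\mu^{-2}$ columns, with at most one on each fiber.
\end{example}

\begin{remark}
The assertion about (\ref{l0}) depends on the exact Kronecker structure of $A$. In Example~\ref{Ex:Sharp}, take a minimal dependent set of at most $2\sqrt m$ columns on a fiber that misses $\supp x$, and add $\varepsilon b$ to one of them. The Gram matrix changes by $O(\varepsilon)$ and $x$ remains a solution. But for every $\varepsilon\neq0$ there is now a solution with at most $2\sqrt m$ nonzero entries, whereas $\norm{x}{0}$ may be of order $m^{N/2}$.
\end{remark}

\section{Restricted isometry property and spark}\label{sec:spark}
For a single matrix with $m$ rows, the restricted isometry property and the spark can certify solutions with a number of nonzero entries proportional to $m$. One may ask whether Corollary~\ref{Cor:Product} holds under these weaker assumptions. For the restricted isometry property it fails already with two factors.

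\begin{example}\label{Ex:RIP}
Fix $\delta\in(0,1)$. There is $c>0$ such that for $k\le cm$ some orthogonal matrix $W=[w_1,\dots,w_m]$ satisfies $\delta_{2k}([I_m\ W])\le\delta/2$. Indeed, this constant is at most the largest norm of a $2k\times2k$ submatrix of $W$. For a uniformly random $W$ and unit vectors $u,v$ we have $\Pr[\abs{\iprod{u}{Wv}}>\delta/4]\le2e^{-m\delta^2/32}$, and the usual union bound over supports and $1/4$-nets has at most $\binom{m}{2k}^29^{4k}$ terms.

Let $B$ arise from $[I_m\ W]$ by replacing the first column with the normalization of $e_1-\varepsilon(e_2+\cdots+e_k)$. For small $\varepsilon>0$ we have $\delta_{2k}(B)\le\delta$, and the unique sparsest solution of $Bx=e_1$ has $k$ nonzero entries. However,
\[
e_1\otimes e_1=\sum_{i=1}^mw_i\otimes w_i-\sum_{i=2}^me_i\otimes e_i
\]
uses only $2m-1$ columns of $B\otimes B$. So $x\otimes x$ is not a sparsest solution if $\sqrt{2m}\le k\le cm$.
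\end{example}

For the spark there is a positive result which holds for all $N$, but it involves the number of columns. It rests on a fractional covering argument.

\begin{lemma}\label{Lem:Frac}
Let $u_1,\dots,u_N$ be independent random vectors such that always $\iprod{u_j}{b_j}\neq0$. Then every solution of $Ay=b_1\otimes\cdots\otimes b_N$ satisfies
\[
\sum_{\alpha\in\supp y}\ \prod_{j=1}^N\Pr[\iprod{u_j}{a_{j,\alpha_j}}\neq0]\ge1 .
\]
\end{lemma}
\proof
The vector $u=u_1\otimes\cdots\otimes u_N$ is never orthogonal to $Ay$. So the number of $\alpha\in\supp y$ with $\iprod{u}{a_\alpha}\neq0$ is always at least $1$. The sum is the expectation of this number.
\eproof

\begin{theorem}\label{Thm:Spark}
Let all $A_j$ have normalized, linearly dependent columns, and let $A_jx_j=b_j$ with
\begin{equation}\label{Eq:Spark}
1\le\norm{x_j}{0}<\frac{n_j}{n_j-\spark(A_j)+2},\qquad j=1,\dots,N.
\end{equation}
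Then $x_1\otimes\cdots\otimes x_N$ is the unique sparsest solution of $Ax=b_1\otimes\cdots\otimes b_N$.
\end{theorem}
\proof
Put $K_j=\supp x_j$, $k_j=\abs{K_j}$ and $r_j=\spark(A_j)-1$. Then
\[
k_j<\frac{n_j}{n_j-r_j+1}\le r_j .
\]
Choose $i\in K_j$ and a set $Z\subseteq[n_j]\setminus K_j$ of size $r_j-k_j$ uniformly at random. The columns in $K_j\cup Z$ are linearly independent. So there is $u_j$ that has inner product $1$ with $a_{j,i}$ and is orthogonal to the other columns in $K_j\cup Z$. In particular $\iprod{u_j}{b_j}\neq0$.

A column in $K_j$ has nonzero inner product with $u_j$ with probability $1/k_j$. For any other column this probability is at most $(n_j-r_j)/(n_j-k_j)$, which is less than $1/k_j$ by (\ref{Eq:Spark}). By Lemma~\ref{Lem:Frac}, a solution with at most $k_1\cdots k_N$ nonzero entries must have the support $K_1\times\cdots\times K_N$. The corresponding columns are linearly independent, so this solution is $x_1\otimes\cdots\otimes x_N$.
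\eproof

Condition (\ref{Eq:Spark}) is in general far more restrictive than $\norm{x_j}{0}<\spark(A_j)/2$. To see that it is nevertheless of the right order, we consider Vandermonde matrices. We omit the normalization of the columns, which does not affect supports. Let $v(t)=(1,t,\dots,t^{m-1})\T$ and $V=[v(t_1),\dots,v(t_n)]$ with distinct real nodes $t_i$. If $t$ is not a node, then every solution of $Vx=v(t)$ has at least $m$ nonzero entries. Kronecker products of $N$ such solutions have at least $m^N$.

\begin{theorem}\label{Thm:Vand}
Let $2\le m\le n$ and $\tau=n/(n-m+1)$. There is a constant $C=C(m,n)$ such that, for all $N$ and every real $t$ that is not a node, a sparsest solution $y$ of $V^{\otimes N}y=v(t)^{\otimes N}$ satisfies
\[
\tau^N\le\norm{y}{0}\le C\,(e\tau)^N .
\]
\end{theorem}
\proof
For the lower bound, let $u_j$ be the coefficient vector of $\prod_{i\in Z}(X-t_i)$, where $Z$ is a uniformly random $(m-1)$-subset of $[n]$. Then $\iprod{u_j}{v(t)}\neq0$ and $\Pr[\iprod{u_j}{v(t_i)}\neq0]=1/\tau$, so Lemma~\ref{Lem:Frac} applies.

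For the upper bound, let $f(N)$ be the least number of columns of $V^{\otimes N}$ whose span contains $v(t)^{\otimes N}$ for \emph{all} real $t$, with $f(0)=1$. Put $\rho=(m-1)/n$, so that $\tau=1/(1-\rho)$. For $N\ge1$ let $h=\lfloor\rho N\rfloor<N$. We claim that
\begin{equation}\label{Eq:Rec}
f(N)\le n\sum_{l=0}^h\binom Nl f(l).
\end{equation}
For $J\subseteq[N]$, $i\in[n]$ and $z\in\R^m$, let $z^{J,i}$ be the Kronecker product with factor $z$ in the positions $J$ and factor $v(t_i)$ in the others. By the definition of $f$, there is a set of columns, of size at most the right-hand side of (\ref{Eq:Rec}), whose span contains $v(t)^{J,i}$ for all $t$, all $i$ and all $\abs{J}\le h$. By multilinearity the span also contains $(v(t)-v(t_i))^{J,i}$ for $\abs{J}\le h$.

Let $w$ be orthogonal to this span and put $g(t)=\iprod{w}{v(t)^{\otimes N}}$. Writing $v(t)=v(t_i)+(v(t)-v(t_i))$ in every factor gives
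\[
g(t)=\sum_{\abs{J}>h}\iprod{w}{(v(t)-v(t_i))^{J,i}} .
\]
So the polynomial $g$ is divisible by $(t-t_i)^{h+1}$ for each $i$. Its degree is at most $N(m-1)<n(h+1)$, and hence $g=0$. Since $w$ was arbitrary, this proves (\ref{Eq:Rec}).

Let $\kappa=e\tau$ and $\theta=e^{\rho-1}\rho^{-\rho}$. Then $\theta<1$, because $\rho\ln(1/\rho)<1-\rho$. Since $\rho/e<1$ and $h\le\rho N$,
\[
\sum_{l=0}^h\binom Nl\kappa^l\le\Big(\frac e\rho\Big)^{\rho N}\Big(1+\frac{\rho\kappa}{e}\Big)^N=(\theta\kappa)^N .
\]
Choose $N_0\ge1$ with $n\theta^{N_0}\le1$, and choose $C$ such that $f(N)\le C\kappa^N$ for $N<N_0$. By (\ref{Eq:Rec}) and induction, this bound holds for all $N$.
\eproof

\begin{remark}
For $n\ge2m$ the bound is $O((2e)^N)$, with a base that does not depend on $m$. The proof gives no control on the size of the coefficients. Plain interpolation in $t$, which is a known source of savings in tensor powers \cite{ChrJZ18}, needs $n>N(m-1)$ nodes. Interpolation with multiplicities along a curve is used in \cite{BhaGKM23,KopSY14}, where derivatives at the nodes are stored or computed. In (\ref{Eq:Rec}) the derivatives are supplied by smaller instances of the same problem.
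\end{remark}

\begin{corollary}\label{Cor:Sharp}
Let $2\le m<n$, and let $k$ be an integer with
\[
e\,\frac{n-1}{n-m}<k\le n .
\]
Then there are $B\in\R^{m,n}$ with normalized columns and $\spark(B)=m+1$, and a vector $x$ with $\norm{x}{0}=k$, such that for all large $N$ the vector $x^{\otimes N}$ is not a sparsest solution of $B^{\otimes N}y=(Bx)^{\otimes N}$.
\end{corollary}
\proof
Replace the last column of $V$ by $v(t_n)-\varepsilon\sum_{i<k}v(t_i)$, and normalize all columns. For small $\varepsilon>0$ all minors of order $m$ remain nonzero, so the resulting matrix $B$ has spark $m+1$. We have $v(t_n)=Bx$ with $\norm{x}{0}=k$. Theorem~\ref{Thm:Vand}, applied to the first $n-1$ nodes and $t=t_n$, gives a solution with at most $C(e(n-1)/(n-m))^N$ nonzero entries. For large $N$ this is less than $k^N$.
\eproof

If $k\le m/2$, then $x$ is the unique sparsest solution for the single factor $B$. The lower bound for $k$ in Corollary~\ref{Cor:Sharp} is at most $2e$ times the bound $n/(n-m+1)$ in (\ref{Eq:Spark}). So among criteria that use only the spark and the number of columns and hold for all $N$, condition (\ref{Eq:Spark}) is optimal up to this factor.

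\section{Conclusion}
For slice-sparse vectors, the sparsity levels certified by the mutual incoherences of the Kronecker factors multiply, with a loss of order $N\Lambda$ in each direction. The spark and the restricted isometry property do not behave in this way. We do not know whether Theorem~\ref{Thm:Dist} holds with an absolute constant in place of $\Lambda$, and the exact exponential growth rate in Theorem~\ref{Thm:Vand} remains open.

\begin{thebibliography}{10}

\bibitem{AlwLWZ21}
\textsc{R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang}, \emph{Improved bounds for the sunflower lemma}, Ann. of Math. \textbf{194} (2021), pp.~795--815.

\bibitem{BhaGKM23}
\textsc{V.~Bhargava, S.~Ghosh, M.~Kumar, and C.~K. Mohapatra}, \emph{Fast, algebraic multivariate multipoint evaluation in small characteristic and applications}, J. ACM \textbf{70} (2023).

\bibitem{CaiC13}
\textsc{C.~F. Caiafa and A.~Cichocki}, \emph{Computing sparse representations of multidimensional signals using Kronecker bases}, Neural Comput. \textbf{25} (2013), pp.~186--220.

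\bibitem{Can08}
\textsc{E.~J. Cand\`es}, \emph{The restricted isometry property and its implications for compressed sensing}, C. R. Math. Acad. Sci. Paris \textbf{346} (2008), pp.~589--592.

\bibitem{CanR06}
\textsc{E.~J. Cand\`es and J.~Romberg}, \emph{Quantitative robust uncertainty principles and optimally sparse decompositions}, Found. Comput. Math. \textbf{6} (2006), pp.~227--254.

\bibitem{ChrJZ18}
\textsc{M.~Christandl, A.~K. Jensen, and J.~Zuiddam}, \emph{Tensor rank is not multiplicative under the tensor product}, Linear Algebra Appl. \textbf{543} (2018), pp.~125--139.

\bibitem{DasSBN15}
\textsc{G.~Dasarathy, P.~Shah, B.~N. Bhaskar, and R.~D. Nowak}, \emph{Sketching sparse matrices, covariances, and graphs via tensor products}, IEEE Trans. Inform. Theory \textbf{61} (2015), pp.~1373--1388.

\bibitem{DonE03}
\textsc{D.~L. Donoho and M.~Elad}, \emph{Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization}, Proc. Natl. Acad. Sci. USA \textbf{100} (2003), pp.~2197--2202.

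\bibitem{DonH01}
\textsc{D.~L. Donoho and X.~Huo}, \emph{Uncertainty principles and ideal atomic decomposition}, IEEE Trans. Inform. Theory \textbf{47} (2001), pp.~2845--2862.

\bibitem{DuaB12}
\textsc{M.~F. Duarte and R.~G. Baraniuk}, \emph{Kronecker compressive sensing}, IEEE Trans. Image Process. \textbf{21} (2012), pp.~494--504.

\bibitem{GriN03}
\textsc{R.~Gribonval and M.~Nielsen}, \emph{Sparse representations in unions of bases}, IEEE Trans. Inform. Theory \textbf{49} (2003), pp.~3320--3325.

\bibitem{HeJ24}
\textsc{Y.~He and G.~Joseph}, \emph{A hierarchical view of structured sparsity in Kronecker compressive sensing}, arXiv:2409.08699, 2024.

\bibitem{JanLR00}
\textsc{S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski}, \emph{Random Graphs}, Wiley, New York, 2000.

\bibitem{JokM09}
\textsc{S.~Jokar and V.~Mehrmann}, \emph{Sparse representation of solutions of Kronecker product systems}, arXiv:0902.4587, 2009.

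\bibitem{KalP25}
\textsc{G.~Kalachev and P.~Panteleev}, \emph{Maximally extendable product codes are good coboundary expanders}, arXiv:2501.01411, 2025.

\bibitem{KopSY14}
\textsc{S.~Kopparty, S.~Saraf, and S.~Yekhanin}, \emph{High-rate codes with sublinear-time decoding}, J. ACM \textbf{61} (2014).

\bibitem{Nat95}
\textsc{B.~K. Natarajan}, \emph{Sparse approximate solutions to linear systems}, SIAM J. Comput. \textbf{24} (1995), pp.~227--234.

\bibitem{Ros14}
\textsc{B.~Rossman}, \emph{The monotone complexity of $k$-clique on random graphs}, SIAM J. Comput. \textbf{43} (2014), pp.~256--279.

\bibitem{RotFKEW18}
\textsc{I.~Roth, A.~Flinth, R.~Kueng, J.~Eisert, and G.~Wunder}, \emph{Hierarchical restricted isometry property for Kronecker product measurements}, arXiv:1801.10433, 2018.

\bibitem{Tro04}
\textsc{J.~A. Tropp}, \emph{Greed is good: algorithmic results for sparse approximation}, IEEE Trans. Inform. Theory \textbf{50} (2004), pp.~2231--2242.

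\bibitem{Tro10}
\textsc{J.~A. Tropp}, \emph{The sparsity gap: uncertainty principles proportional to dimension}, in Proc. 44th Conference on Information Sciences and Systems, Princeton, NJ, 2010.

\end{thebibliography}
\end{document}
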